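# ON THE LIMITS OF NEARLY EQUAL ALLOCATION OF EFFORT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed amount of time is divided among $n$ independent tasks with a common learning curve $f$, so that the probability of at least $m$ successes is as large as possible. Grofman and Owen treated linear $f$. We prove that whenever $f'$ is log-concave, some optimum is *nearly equal*: the tasks which receive time all receive the same amount, except that one may receive less. Among $C^3$ curves with $f'>0$, no larger class closed under taking translated arcs has this property. We then find, up to constant factors, how far $f$ can be moved from the linear curve with its endpoints fixed. A nearly equal optimum survives within $C^3$ distance $\min(1/6,1/n)$. But for majority rule and every large odd $n$, there is a concave curve at distance $O(1/n)$ for which every optimum uses $n$ different amounts of time. For majority rule and distances up to $\delta$, where $K/n\le\delta\le1/6$ and $K$ is an absolute constant, the worst loss from nearly equal allocation has order $\min(1,\delta\sqrt n)$.

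§1. **Introduction.** A student has a fixed number of hours in which to prepare $n$ fields. There will be one question on each field, and $m$ correct answers are needed to pass. Suppose the chance of a correct answer is proportional to the time spent on the field, until it reaches certainty. Grofman and Owen (1987) showed that the student can then do no better than to select some of the fields and study them equally. They set other learning curves aside as leading to a complicated computation. Our question is how much of their conclusion depends on linearity.(1)

---

(1) The reduction to equal probabilities in the linear case goes back to Tchebychev and to Hoeffding, 1956. See also Gleser, 1975, Boland and Proschan, 1983, and, for juries, Owen, Grofman and Feld, 1989. The closest work on nonlinear curves is Derman, Lieberman and Ross, 1974. They posed the same model for reliability systems, studied the linear case, and showed that equal division among all $n$ fields is optimal when $\log(1-f)$ is convex. That condition excludes the linear curve and all S-shaped curves. For *additive* objectives with S-shaped returns, equal shares with a remainder are a familiar pattern; see Ginsberg, 1974, and, for a recent treatment of learning, Rao, 2026. The degree principle (see Riener, 2012) bounds the number of different efforts when $f^{-1}$ is a polynomial of low degree.

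---

Formally, a *learning curve* is a continuous non-decreasing function $f:[0,T]\to[0,1]$. Given a budget $\alpha\in[0,nT]$, an *allocation* is a vector of efforts with

$$\sum x_i=\alpha,\qquad 0\le x_i\le T. \tag{1}$$

A curve on the half-line is covered by taking $T=\alpha$. Question $i$ is answered correctly with probability $p_i=f(x_i)$, independently of the others, and we put $q_i=1-p_i$. If $S$ is the number of correct answers and $1\le m\le n$, the student maximizes

$$F(p_1,\dots,p_n)=P(S\ge m).$$

By *majority rule* we mean the case $n=2m-1\ge3$. An allocation is *nearly equal* if, in some order, it reads

$$(x,\dots,x,\,y,\,0,\dots,0),\qquad 0\le y\le x. \tag{2}$$

Equivalently, no three fields have $0<x_i\le x_j<x_\ell$. These allocations form a closed set, and the best of them can be found by at most $n$ maximizations in one variable.

Theorem 1 gives an optimum of the form (2) for a wide class of curves, and Theorem 2 is its converse. Theorems 3 and 4 show that perturbations of the linear curve of order $1/n$ are just enough to take the number of different positive efforts from at most two to $n$. Theorem 5 measures the resulting loss in probability.

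Call $f$ *regular* if it is $C^3$ with $f'>0$ on $[0,T]$. For such a curve we express the rate of learning as a function of the level reached, $h(p)=f'(f^{-1}(p))$. This is a standard device for log-concave densities (see Bobkov, 1996). At $p=f(x)$,

$$h'=\frac{f''}{f'},\qquad h''=\frac{f'f'''-f''^2}{f'^3}=\frac{(\log f')''}{f'}. \tag{3}$$

We write $h_i=h(p_i)$ and $h[a,b]=(h(b)-h(a))/(b-a)$, with $h[a,a]=h'(a)$.

Following Grofman and Owen, let $F_i=\partial F/\partial p_i$ and $H_{i\ell}=\partial^2F/\partial p_i\partial p_\ell$. Thus $F_i$ is the probability of exactly $m-1$ correct answers outside field $i$. Their argument rests on the identity

$$F_i-F_\ell=(p_\ell-p_i)H_{i\ell}. \tag{4}$$

We need a companion identity for three fields. For $n\ge3$ and $j=0,1,2$, let $A_j$ be the probability of exactly $m-1-j$ correct answers in the fields $4,\dots,n$. Put $D=A_1^2-A_0A_2$.

**LEMMA 1.** *We have*

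$$F_1H_{23}-F_3H_{12}=(p_3-p_1)D,\qquad D\ge\frac{4A_1^2}{n+1}. \tag{5}$$

*Proof.* With $U=A_1-A_0$ and $V=A_2-2A_1+A_0$,

$$F_1=A_0q_2q_3+A_1(p_2q_3+q_2p_3)+A_2p_2p_3=A_0+U(p_2+p_3)+Vp_2p_3, \tag{6}$$

and similarly for $F_2$ and $F_3$. Hence $H_{12}=U+Vp_3$ and $H_{23}=U+Vp_1$, while

$$F_1=A_0+Up_3+p_2H_{12},\qquad F_3=A_0+Up_1+p_2H_{23}.$$

Therefore $F_1H_{23}-F_3H_{12}=(p_3-p_1)(U^2-A_0V)$, and $U^2-A_0V=D$.

Let $N=n-3$ and $k=m-2$. Unless $0<k<N$, we have $A_0A_2=0$ and the inequality is clear. If $0<k<N$, apply Newton's inequality (Hardy, Littlewood and Pólya, 1952, Theorem 51) to the real-rooted polynomial $\prod_{i\ge4}(q_i+p_iz)$. It gives

$$A_1^2\ge\Big(1+\frac1k\Big)\Big(1+\frac1{N-k}\Big)A_0A_2\ge\Big(1+\frac4N\Big)A_0A_2,$$

so that $D\ge4A_1^2/(N+4)$. Q.E.D.

**LEMMA 2.** *Let $f$ be regular, and suppose that an optimal allocation has $0<F<1$ and $0<x_1\le x_2<x_3$. Then $F_1,F_2,F_3$ are positive, $h_1F_1=h_2F_2$, and*

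$$h[p_1,p_2]\le\frac{h_2H_{12}}{F_1}=\frac{h_1H_{12}}{F_2},\qquad h[p_2,p_3]\ge\frac{h_2H_{23}}{F_3}. \tag{7}$$

*Consequently, for some $\xi\in[p_1,p_3]$,*

$$h''(\xi)\ge\frac{2h_1D}{F_2F_3}\ge0. \tag{8}$$

*Proof.* Since $0<F<1$, at least $m$ of the $p_j$ are positive and at most $m-1$ equal 1. If a field with $p_i>0$ is removed, exactly $m-1$ correct answers therefore remain possible. So $F_i>0$ for $i=1,2,3$.

Time can be moved in either direction between fields 1 and 2, and it can be moved from field 3 to field 2. The first-order conditions are thus

$$h_1F_1=h_2F_2\le h_3F_3.$$

The inequality gives $h_3-h_2\ge h_2(F_2-F_3)/F_3$, which by (4) is the second part of (7). If $p_1<p_2$, the equality gives the first part in the same way.

If $p_1=p_2$, replace $(x_1,x_2)$ by $(x_1+t,x_2-t)$. The second derivative of $F$ at $t=0$ is

$$2F_1h_2h'(p_2)-2H_{12}h_2^2.$$

It cannot be positive, and this is again the first part of (7).

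Subtracting the two parts of (7) and using (5), we obtain

$$\frac{h[p_2,p_3]-h[p_1,p_2]}{p_3-p_1}\ge\frac{h_2D}{F_1F_3}=\frac{h_1D}{F_2F_3}.$$

The left side is a second divided difference, so it equals $h''(\xi)/2$ for some $\xi\in[p_1,p_3]$. Q.E.D.

Say that $f$ has a *log-concave rate* if $f(x)=f(0)+\int_0^x\rho$, where $\rho\ge0$ is log-concave. We allow $\rho$ to vanish outside a subinterval.

**THEOREM 1.** *If $f$ has a log-concave rate, then for all $n$, $m$ and $\alpha$ some optimal allocation is nearly equal.*

*Proof.* Suppose first that $f$ is regular, $0<f<1$, and $(\log f')''<0$. Then $0<F<1$, and $h''<0$ by (3). By Lemma 2, every optimal allocation is nearly equal.

In general we may assume that $f$ is not constant. Extend $\rho$ by zero to the real line, convolve it with the centered normal density of variance $\varepsilon$, and multiply by $e^{-\varepsilon x^2}$. Call the result $\rho_\varepsilon$. Convolution preserves log-concavity (Prékopa, 1973), so $\rho_\varepsilon$ is smooth and positive with $(\log\rho_\varepsilon)''<0$. Also $\int\rho_\varepsilon\le\int\rho$, and $\rho_\varepsilon\to\rho$ in $L^1$. For small $\varepsilon$, the curves

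$$f_\varepsilon(x)=\varepsilon+(1-2\varepsilon)\Big(f(0)+\int_0^x\rho_\varepsilon\Big)$$

are of the kind first considered, and they converge uniformly to $f$. Any limit point of their optimal allocations is nearly equal and is optimal for $f$. Q.E.D.

The theorem covers the linear curve, $1-e^{-x}$, the powers $x^\gamma$ with $\gamma\ge1$, and the logistic and normal distribution functions. Each may be rescaled to allow for guessing and for careless errors.

The remainder $y$ in (2) cannot be dispensed with. Take $n=3$, $m=2$, $\alpha=2$, and $f(x)=0.99(2x-x^2)$ on $[0,1]$. Equal division passes with probability $0.960256$, while $(1,1,0)$ passes with probability $0.9801$. No optimal effort can equal 1, because $f'(1)=0$ and a small transfer to the least studied field would be a gain. As the efforts sum to 2, none can equal 0 either. Hence a nearly equal optimum must be $(x,x,y)$ with $0<y<x<1$.

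For the examples which follow, we need the behavior of $F$ near a point with equal coordinates. Let $e_j$ denote the $j$th elementary symmetric polynomial.

**LEMMA 3.** *Under majority rule, for fixed $n$ and $0<p<1$, with $q=1-p$,*

$$F(p+d_1,\dots,p+d_n)=F(p,\dots,p)+a\,[e_1(d)+\beta e_2(d)+\gamma e_3(d)]+O(|d|^4),$$

*where $a>0$ and*

$$\beta=\frac1{2p}-\frac1{2q},\qquad \gamma=\beta^2-\frac1{4(n-2)p^2q^2}. \tag{9}$$

*Proof.* Since $F$ is symmetric and affine in each variable, its expansion is a linear combination of the $e_j(d)$. The coefficient of $e_1$ is

$$a(p)=F_1(p,\dots,p)=\binom{n-1}{m-1}(pq)^{m-1}.$$

Differentiation along the diagonal shows that the next two coefficients are $a'/(n-1)$ and $a''/((n-1)(n-2))$. Now $a'=(n-1)\beta a$, and so $a''=(n-1)(\beta'+(n-1)\beta^2)a$. Finally, $\beta'+\beta^2=-1/(4p^2q^2)$. Q.E.D.

An *arc* of $f$ is a learning curve whose graph is a translate of a piece of the graph of $f$. Arcs inherit a log-concave rate. The next theorem therefore shows that, among regular curves, those with a log-concave rate form the largest class which is closed under taking arcs and satisfies the conclusion of Theorem 1.

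**THEOREM 2.** *Let $f$ be regular, with a rate which is not log-concave. For every sufficiently large odd multiple $n$ of 3, there are an arc of $f$ and a budget for which no nearly equal allocation is optimal under majority rule.*

*Proof.* Choose an interior point $x_0$ with $\kappa=(\log f')''(x_0)>0$, and write $f_j=f^{(j)}(x_0)$. By (9) there is a $p\in(0,1)$, independent of $n$, with $\beta=f_2/f_1^2$. For small $\eta>0$ take the arc

$$x\mapsto p+f(x_0-\eta+x)-f(x_0),\qquad 0\le x\le2\eta,$$

and the budget $n\eta$. The allocations are $x_i=\eta(1+y_i)$, where $|y_i|\le1$ and $\sum y_i=0$. Put $Q_j=\eta^j\sum y_i^j$. For $d_i=f(x_0+\eta y_i)-f(x_0)$ we have, with errors $o(\eta^3)$ uniform in $y$,

$$e_1(d)=\tfrac12f_2Q_2+\tfrac16f_3Q_3,\qquad e_2(d)=-\tfrac12f_1^2Q_2-\tfrac12f_1f_2Q_3,\qquad e_3(d)=\tfrac13f_1^3Q_3.$$

On substitution in Lemma 3 the terms in $Q_2$ cancel, leaving

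$$F=F(p,\dots,p)+\frac{af_1}{6}\Big(\kappa-\frac{f_1^2}{2(n-2)p^2q^2}\Big)\eta^3\sum y_i^3+o(\eta^3).$$

Fix $n$ so large that the expression in parentheses is positive. As $\eta\to0$, every limit point of optimal vectors $y$ maximizes $\sum y_i^3$. But

$$\sum y_i^3-\frac n4=\sum(y_i-1)\big(y_i+\tfrac12\big)^2\le0,$$

with equality exactly when $n/3$ of the $y_i$ are 1 and the rest are $-1/2$. So for small $\eta$, every optimum has at least $2n/3\ge2$ positive efforts below its largest effort. Q.E.D.

Passing to an arc is necessary here. The curve $x/(1+x)$ does not have a log-concave rate, yet it meets the condition of Derman, Lieberman and Ross.

We now return to the whole linear curve and perturb it. For $0<\delta\le1/6$, let $\mathcal C(\delta)$ consist of the $C^3$ functions on $[0,1]$ with

$$f(0)=0,\qquad f(1)=1,\qquad |f'-1|,\ |f''|,\ |f'''|\le\delta.$$

These are regular learning curves. Their rates need not be log-concave, but the inequality in (5) leaves some room.

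**THEOREM 3.** *If $f\in\mathcal C(\delta)$ and $\delta\le\min(1/6,1/n)$, then for all $m$ and $\alpha$ some optimal allocation is nearly equal.*

*Proof.* If the maximum of $F$ is 0, every allocation is optimal. If it is 1, then $\alpha\ge m$ and $(1,\dots,1,y,0,\dots,0)$ is optimal. Otherwise, suppose some optimum is not nearly equal, and number the fields so that Lemma 2 applies.

By (3), we have $h\ge5/6$, $|h'|\le1/5$ and $h''\le(6/5)^2\delta$. Put $\theta=6/25$. Then (7) gives

$$H_{12}\ge-\theta F_1,\qquad H_{12}\ge-\theta F_2,\qquad H_{23}\le\theta F_3.$$

By (5), also $H_{23}\ge F_3H_{12}/F_1\ge-\theta F_3$. Hence $|F_2-F_3|\le\theta F_3$ by (4), and so

$$\min(F_2,F_3)^2\ge(1-\theta)F_2F_3.$$

Next, the formulas (6) for $F_2$ and $F_3$ show that

$$q_3A_1+p_3A_2=F_2+q_1H_{12}\ge(1-\theta)F_2,$$

$$q_1A_0+p_1A_1=F_3-p_2H_{23}\ge(1-\theta)F_3.$$

If $A_1$ were smaller than both right-hand sides, then $A_0$ and $A_2$ would both exceed $A_1$, contrary to $D\ge0$. Thus $A_1^2\ge(1-\theta)^3F_2F_3$. Now (5) and (8) yield

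$$\Big(\frac65\Big)^2\delta\ge h''(\xi)\ge\frac56\cdot\frac{8(1-\theta)^3}{n+1}.$$

This says that $\delta\ge8(19/30)^3/(n+1)>2/(n+1)\ge1/n$, a contradiction. Q.E.D.

We shall show that the order $1/n$ cannot be improved. Assume majority rule, and score each answer as $+1$ or $-1$. The $i$th score has mean $t_i=2p_i-1$, and the total $Y=2S-n$ is odd. Put

$$M(t)=E\,\mathrm{sign}\,Y=2F-1.$$

This is an odd polynomial. Lemma 3 at $p=1/2$ therefore gives

$$\frac{M(t)}a=e_1(t)-\frac{e_3(t)}{n-2}+O(|t|^5). \tag{10}$$

Jogdeo and Samuels (1968) proved that if the mean number of successes in independent trials is an integer, then it is also a median. It follows that

$$M(t)>0\ \text{ if }\ \sum t_i>1,\qquad M(t)<0\ \text{ if }\ \sum t_i<-1. \tag{11}$$

Indeed, in the first case $ES>m$. The function $\lambda\mapsto F(\lambda p_1,\dots,\lambda p_n)$ is a non-constant, non-decreasing polynomial on $[0,1]$, and it is already at least $1/2$ at $\lambda=m/ES<1$. The second case follows because $M$ is odd.

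To control allocations far from the intended optimum, we need the following refinement.

**LEMMA 4.** *Let $n\ge3$ be odd, let $t\in[-1,1]^n$, and put $s=\sum t_i$ and $\tau^3=\frac1n\sum|t_i|^3$. If $s>30\tau^3$, then $M(t)>0$.*

*Proof.* By (11) we may assume $s\le1$, so that $0<\tau<1/3$. For an odd integer $Y$,

$$\mathrm{sign}\,Y=\frac2\pi\int_0^{\pi/2}\frac{\sin Y\omega}{\sin\omega}\,d\omega.$$

We take expectations, use $Ee^{iY\omega}=\prod(\cos\omega+it_j\sin\omega)$, and substitute $u=\tan\omega$. This gives

$$\frac\pi2M(t)=\int_0^\infty W(u)\sin\Theta(u)\,\frac{du}u, \tag{12}$$

where

$$\Theta(u)=\sum\arctan(t_ju),\qquad W(u)=\frac1{\sqrt{1+u^2}}\prod\Big(\frac{1+t_j^2u^2}{1+u^2}\Big)^{1/2}.$$

The function $W$ decreases from 1 to 0, and $W(n^{-1/2})\ge(1+1/n)^{-(n+1)/2}\ge9/16$.

First replace $\Theta(u)$ by $su$ in (12). The sine integral $\mathrm{Si}$ is non-negative on $[0,\infty)$, and $\mathrm{Si}(z)\ge\mathrm{Si}(z_0)\ge17z_0/18$ when $0\le z_0\le1$ and $z\ge z_0$. Integration by parts gives

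$$\int_0^\infty W(u)\sin(su)\frac{du}u=\int_0^\infty\mathrm{Si}(su)\,(-W'(u))\,du\ge\frac9{16}\cdot\frac{17}{18}\cdot\frac s{\sqrt n}\ge\frac s{2\sqrt n}.$$

The replacement changes the sine by at most $\min(2,\,n\tau^3u^3/3)$. By the inequalities between means, $\prod(1+t_j^2u^2)\le(1+\tau^2u^2)^n$.

For $u\le1/\tau$ we have $(1+\tau^2u^2)(1+u^2/3)\le1+u^2$, and therefore

$$W(u)\le(1+u^2/3)^{-(n+1)/2}\le(1+nu^2/12)^{-2}.$$

The error from this range is at most

$$\frac{n\tau^3}3\int_0^\infty\frac{u^2\,du}{(1+nu^2/12)^2}=\frac{n\tau^3}3\cdot\frac\pi4\Big(\frac{12}n\Big)^{3/2}\le\frac{11\tau^3}{\sqrt n}.$$

For $u\ge1/\tau$ we have $W(u)\le(2\tau^2)^{n/2}/u$. The error from this range is at most

$$2\tau(2\tau^2)^{n/2}\le4\tau^3\,3^{-(n-2)/2}\le\frac{4\tau^3}{\sqrt n}.$$

Altogether, $\frac\pi2M(t)\ge(s-30\tau^3)/(2\sqrt n)>0$. Q.E.D.

It is convenient to describe a curve by the cost of reaching each level. Let $c$ be smooth and convex on $[-1,1]$. Suppose that $c(t)-t$ and its first three derivatives are bounded in absolute value by a sufficiently small $\varepsilon$. Define $f$ by

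$$f\Big(\frac{c(t)-c(-1)}{c(1)-c(-1)}\Big)=\frac{1+t}2. \tag{13}$$

Then $f$ is smooth and concave, and the formulas for the derivatives of an inverse show that $f\in\mathcal C(C\varepsilon)$. Here and below, $C$ denotes an absolute constant, not always the same one. Fixing the budget amounts to fixing $\sum c(t_i)$.

**THEOREM 4.** *There is an absolute constant $K$ with the following property. For every sufficiently large odd $n$, there are a concave $C^\infty$ curve $f\in\mathcal C(K/n)$ and a budget for which, under majority rule, every optimal allocation consists of $n$ different efforts, all strictly between 0 and 1.*

*Proof.* The plan is to let the cost cancel the cubic term in (10), and to add a penalty which vanishes at only $n$ levels. As in subset-sum constructions, the budget will then force each level to be used once.

Choose $z_1,\dots,z_n\in[1,2]$, linearly independent over the rationals, and put $\sigma=\sum z_j\ge n$. Fix, independently of $n$, a smooth function $\chi$ with values in $[0,1]$ which is 0 for $|y|\le3$ and 1 for $|y|\ge4$. Let

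$$v(y)=32\chi(y)|y|^3+\zeta\,(1-\chi(y))\prod_j(y-z_j)^2,$$

where $\zeta>0$ is so small that the second term and its first three derivatives are bounded by 1. Then $v$ is smooth and non-negative, and it vanishes only at the $z_j$. It equals $32|y|^3$ for $|y|\ge4$, and

$$|v^{(k)}(y)|\le C(1+|y|)^{3-k},\qquad k=0,1,2,3. \tag{14}$$

For $0<\eta\le1/\sigma$ define

$$w(y)=\frac{\sigma y^2}2-\frac{y^3}3+v(y),\qquad c(t)=t+\frac{\eta^3}{n-2}\,w(t/\eta).$$

The second derivative $w''=\sigma-2y+v''$ is positive for $|y|\ge4$. For large $n$ it is also positive on $[-4,4]$, by (14) and $\sigma\ge n$. Thus $c$ is convex. By (14) and $\eta\sigma\le1$, the function $c(t)-t$ and its first three derivatives are bounded by $C/n$ on $[-1,1]$. So (13) defines a concave $f\in\mathcal C(K/n)$, with $K$ independent of $n$ and $\eta$. We take the budget

$$\sum c(t_i)=\eta\sigma. \tag{15}$$

For the rest of the proof, $n$ is fixed and $\eta\to0$. The constants in $O(\cdot)$ may depend on $n$ and $v$. By the intermediate value theorem, (15) has a solution $t^\circ=\eta y^\circ$ with $y_i^\circ=z_i+O(\eta^2)$. Its coordinates are positive, so $M(t^\circ)\ge0$. For each $\eta$, let $t=\eta y$ be any optimal point.

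We claim first that $t\to0$. The cost converges uniformly to the function

$$u\mapsto u+\frac{32|u|^3-u^3/3}{n-2}.$$

Any limit point $\bar t$ of the optimal points therefore satisfies

$$M(\bar t)\ge0,\qquad -\sum\bar t_i\ge\frac{31}n\sum|\bar t_i|^3.$$

If $\bar t\ne0$, Lemma 4 would give $M(-\bar t)>0$, which is impossible because $M$ is odd. This proves the claim, and so $r=\eta+\max|t_i|$ tends to 0.

By (15),

$$e_1(t)=\eta\sigma-\frac{\eta^3}{n-2}\sum w(y_i)=\eta\sigma+O(r^3). \tag{16}$$

Since $e_3=\frac16e_1^3-\frac12e_1\sum t_i^2+\frac13\sum t_i^3$, it follows that

$$e_3(t)=\eta^3\Big(\frac{\sigma^3}6-\frac\sigma2\sum y_i^2+\frac13\sum y_i^3\Big)+O(r^5).$$

We substitute this and the first equality of (16) in (10). The polynomial part of $w$ cancels, and

$$\frac{M(t)}a=\eta\sigma-\frac{\eta^3}{n-2}\Big(\frac{\sigma^3}6+\sum v(y_i)\Big)+O(r^5).$$

The same formula holds at $t^\circ$ with error $O(\eta^5)$, and there $\sum v(y_i^\circ)=O(\eta^2)$. From $M(t)\ge M(t^\circ)$ we conclude that

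$$\sum v(y_i)=O(r^5/\eta^3)=O\big(r^2(1+\max|y_i|)^3\big).$$

But $r\to0$, and $v(y)=32|y|^3$ for $|y|\ge4$. Hence $\max|y_i|<4$ for all small $\eta$, and then $\sum v(y_i)\to0$.

Every limit point of $y$ thus has all its coordinates among the $z_j$. By (16) and $r\le5\eta$, these coordinates sum to $\sigma$. Linear independence forces each $z_j$ to occur exactly once. Since the optimal points were chosen arbitrarily, for small $\eta$ every optimal $t$ has $n$ different coordinates, all in $(-1,1)$. Q.E.D.

The $n$ efforts in this example lie close together, so it does not tell us how much a nearly equal allocation can lose. To measure this under majority rule, subtract the best probability of passing among nearly equal allocations from the best among all allocations. Let $\Lambda(n,\delta)$ be the supremum of this difference over all $f\in\mathcal C(\delta)$ and all budgets. Theorem 3 says that $\Lambda(n,\delta)=0$ for $\delta\le\min(1/6,1/n)$.

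**THEOREM 5.** *There are absolute constants $K,c_0>0$ such that, for odd $n$ and $K/n\le\delta\le1/6$,*

$$c_0\min(1,\delta\sqrt n)\le\Lambda(n,\delta)\le\min(1,\delta\sqrt n).$$

*The lower bound holds even if only concave $C^\infty$ curves are admitted.*

*Proof.* For the upper bound, note that $|f(x)-x|\le\delta x(1-x)/2$ when $f\in\mathcal C(\delta)$. Fix an allocation, and let $p_i=x_i+\lambda(f(x_i)-x_i)$ for $0\le\lambda\le1$. Then $p_iq_i\ge(1-\delta/2)^2x_i(1-x_i)$, so $|f(x_i)-x_i|\le\delta p_iq_i$. Hence

$$\Big|\frac{dF}{d\lambda}\Big|\le\delta\sum p_iq_iF_i=\delta\,\mathrm{Cov}(S,\mathbf 1_{S\ge m})\le\frac{\delta\sqrt n}4.$$

A nearly equal optimum for the linear curve therefore loses at most $\delta\sqrt n/2$ when used with $f$. The bound $\Lambda\le1$ is trivial.

For the lower bound, fix a smooth, even, convex function $\psi\ge0$ which vanishes on $[-0.9,0.9]$ and has $\psi(1)=1$. Take $c(t)=t+\varepsilon\psi(t)$. Here $\varepsilon$ is $\delta$ times an absolute constant, small enough that (13) gives $f\in\mathcal C(\delta)$. By taking $K$ large, we may assume that both $n$ and $\varepsilon n$ exceed any given constant. Choose the budget

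$$\sum c(t_i)=b\sqrt n,\qquad b=\min(1,\varepsilon\sqrt n/10).$$

We use the Berry–Esseen theorem (Feller, 1971) in the following form, where $\Phi$ is the standard normal distribution function:

$$\Big|P(Y>0)-\Phi\Big(\frac{EY}{\sqrt{\mathrm{Var}\,Y}}\Big)\Big|\le\frac C{\sqrt{\mathrm{Var}\,Y}}.$$

The budget can be met with $n-1$ of the $t_i$ equal to $\pm0.9$ and the last in $[-0.9,0.9]$. Then $EY=b\sqrt n$ and $0.19n\le\mathrm{Var}\,Y\le0.19n+1\le n/4$. This allocation has

$$F\ge\Phi(2b)-C/\sqrt n. \tag{17}$$

Now consider any allocation in which the efforts strictly between 0 and 1 are equal, with at most one exception. This includes every nearly equal allocation. If $j$ of the efforts are 0 or 1, then

$$EY=\sum t_i\le b\sqrt n-\varepsilon j.$$

If $EY<-1$, then $F<1/2$ by (11). Otherwise $|EY|\le\sqrt n$ and $j\le(b\sqrt n+1)/\varepsilon\le n/5$. At least $n-j-1$ of the $t_i$ then share a value $t^*$, and

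$$(n-j-1)|t^*|\le j+1+\sqrt n.$$

For large $n$ this gives $|t^*|\le1/3$, and so $\mathrm{Var}\,Y\ge4n/9$. In either case,

$$F\le\Phi(3b/2)+C/\sqrt n. \tag{18}$$

Since $b\le1$, we have $\Phi(2b)-\Phi(3b/2)\ge b/40$. For large $K$, the number $b\sqrt n=\min(\sqrt n,\varepsilon n/10)$ is so large that the bound (17) exceeds the bound (18) by at least $b/80$. Q.E.D.

There are thus two scales. The form (2) of the optimum can be lost entirely under perturbations of order $1/n$, while the worst loss in probability reaches constant order at $1/\sqrt n$. We have not determined the best constants at either scale.

We close with a remark about the examiner, who might draw the pass mark $m$ at random from $\{1,\dots,n\}$, independently of the answers. Suppose that its probabilities form a log-concave sequence with no internal zeros. The formulas (4) and (6) remain true after averaging over $m$, and hence so does the identity in (5). The $A_j$ become three consecutive terms of a convolution of log-concave sequences, so $D\ge0$ still holds. The $F_i$ are positive when $0<f<1$. The proof of Theorem 1 uses nothing more about $F$, and so that theorem holds against such an examiner. A uniform pass mark gives $F=ES/n$, which is the additive problem.

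Other examiners can defeat (2) even when learning is linear. Let $n=3$ and $\alpha=2$, and let the pass mark be 1 with probability $2/3$ and 3 with probability $1/3$. The nearly equal allocations are $(x,x,2-2x)$ for $2/3\le x\le1$, and they pass with probability

$$\frac{20}{27}-2\Big(x-\frac23\Big)^3\le\frac{20}{27}.$$

The allocation $(1,\frac12,\frac12)$ passes with the larger probability $3/4$.

## REFERENCES

Bobkov, S., *Extremal Properties of Half-Spaces for Log-Concave Distributions*, **Annals of Probability**, 24 (1996) 35-48.

Boland, P.J. and Proschan, F., *The Reliability of k out of n Systems*, **Annals of Probability**, 11 (1983) 760-764.

Derman, C., Lieberman, G.J. and Ross, S.M., *Optimal Allocations in the Construction of k-Out-of-n Reliability Systems*, **Management Science**, 21 (1974) 241-250.

Feller, W., *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., New York (Wiley) 1971.

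Ginsberg, W., *The Multiplant Firm with Increasing Returns to Scale*, **Journal of Economic Theory**, 9 (1974) 283-292.

Gleser, L., *On the Distribution of the Number of Successes in Independent Trials*, **Annals of Probability**, 3 (1975) 182-188.

Grofman, B. and Owen, G., *A Theorem on the Optimal Allocation of Effort*, **Revista Colombiana de Matemáticas**, 21 (1987) 201-212.

Hardy, G.H., Littlewood, J.E. and Pólya, G., *Inequalities*, 2nd ed., Cambridge (Cambridge University Press) 1952.

Hoeffding, W., *On the Distribution of the Number of Successes in Independent Trials*, **Annals of Mathematical Statistics**, 27 (1956) 713-721.

Jogdeo, K. and Samuels, S.M., *Monotone Convergence of Binomial Probabilities and a Generalization of Ramanujan's Equation*, **Annals of Mathematical Statistics**, 39 (1968) 1191-1195.

Owen, G., Grofman, B. and Feld, S.L., *Proving a Distribution-Free Generalization of the Condorcet Jury Theorem*, **Mathematical Social Sciences**, 17 (1989) 1-16.

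Prékopa, A., *On Logarithmic Concave Measures and Functions*, **Acta Scientiarum Mathematicarum (Szeged)**, 34 (1973) 335-343.

Rao, S., *Optimal Practice Allocation Under Learning Saturation*, arXiv:2609.05501 (2026).

Riener, C., *On the Degree and Half-Degree Principle for Symmetric Polynomials*, **Journal of Pure and Applied Algebra**, 216 (2012) 850-856.
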